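# Universality of (s, S) Policies in Inventory Models with Cyclic Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inventory models with a fixed ordering cost and Markovian demand have optimal policies of state-dependent (s, S) type. We show that, for exact optimization and up to polynomial factors, these models are nevertheless as general as arbitrary Markov decision processes. For each n and A we construct a single-item model with constant costs, zero lead time, and cyclic integer demand that is deterministic in all but one period of the cycle. Its cycle length, demands and cost ratios are polynomial in nA. Every discounted decision process with n states and A actions per state is obtained by choosing the demand distribution of that one period and a discount factor close to one. The optimal order-up-to levels then encode the optimal actions. As a consequence, policy iteration can visit a number of (s, S) policies that is exponential in a power of the model size. We also obtain one fixed undiscounted model in which deciding the first order, given the horizon in binary, is EXPTIME-complete. If shortages are forbidden and an adversary chooses between two demand distributions, the construction encodes turn-based discounted stochastic games in which the adversary has two choices per state.

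---

The appeal of an (s, S) theorem is that it replaces a dynamic program by a search for a few numbers. With independent and identically distributed demand, this search is very fast. Sethi and Cheng (1997) proved that the (s, S) form survives when demand is driven by a Markov chain, and in particular when it is seasonal. There is then one pair of numbers for each demand state.

It is natural to expect that the computational simplicity survives as well. The manager controls a single scalar, cannot influence the environment, and faces K-convex value functions. We show that this expectation fails in the simplest special case of their model. That case has one item, zero lead time, no capacity limit, constant setup, holding and backlog costs, and integer demands that repeat cyclically. Only one period of the cycle has random demand.

Our main result, Theorem 5.1, says that this model is universal. The costs and the deterministic demands can be fixed once the numbers of states and actions of a discounted Markov decision process (MDP) are known. The transition probabilities and costs of the MDP are then written into the one demand distribution. For a suitable discount factor close to one, an order-up-to level in a designated period is optimal exactly when it encodes an optimal action in the corresponding state. The model has only polynomially many relevant stock levels.

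The construction gives the following results.

- For cyclic models without shortages, with cycle length, demands and cost ratio counted in unary, a strongly polynomial algorithm exists if and only if one exists for all discounted MDPs.
- Every run of policy iteration on a discounted MDP is reproduced by a run that visits only (s, S) policies. Exponential lower bounds therefore carry over.
- There is a single undiscounted model whose optimal first order cannot be found in time polynomial in the number of digits of the horizon. This needs no unproved complexity assumption.
- With shortages forbidden and two candidate distributions for the random period, computing a minimax (s, S) policy is at least as hard as solving simple stochastic games.

These results concern exact optimality, and the polynomials involved have high degree. They place no obstacle in the way of good approximations.

Section 1 discusses earlier work. Section 2 states the model, and Section 3 derives its recursion over one cycle. Section 4 contains the construction. Sections 5, 6 and 7 apply it to the infinite horizon, finite horizon and minimax problems. Section 8 gives concluding remarks.

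## 1. EARLIER WORK AND ITS RELATION TO OUR RESULTS

The optimality of (s, S) policies is due to Scarf (1960). Song and Zipkin (1993) and Sethi and Cheng (1997) established it for Markovian demand.

Efficient exact methods are known whenever one of the ingredients of our model is absent. For identically distributed demand, Federgruen and Zipkin (1984) use policy iteration over (s, S) policies, and Zheng and Federgruen (1991) give a direct search. Without a setup cost, Zipkin (1989) treats periodic data and Chen and Song (2001) treat Markovian demand. Without randomness, one has the lot-size model of Wagner and Whitin (1958). Our results show what an exact method must accomplish when seasonality, a setup cost and randomness occur together.

The closest hardness result for inventory models is that of Halman et al. (2009), who prove that the nonstationary single-item problem is #P-hard. That result uses demands written in binary, and hence exponentially many stock levels. It does not say whether the problem is simpler than a general MDP with a comparable number of states, which is the question studied here.

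For general MDPs, Papadimitriou and Tsitsiklis (1987) proved P-completeness. Ye (2011) proved that policy iteration is strongly polynomial for a fixed discount factor. Asadi et al. (2026) review the long-studied case in which the discount factor is part of the input. Fearnley (2010) gave an exponential lower bound for policy iteration, and Hollanders et al. (2012) extended it to discounted costs. Balaji et al. (2019) proved EXPTIME-completeness for horizons written in binary, with the MDP as part of the input. All these lower bounds design the transitions freely. We are not aware of an earlier embedding of general MDPs in an inventory model with optimal (s, S) policies.

We borrow several devices. Equation (3.3) is a form of the Wagner–Whitin recursion. The addition of self-loops in Section 5 follows Schweitzer (1971). In Section 6, subtraction is represented by a common offset, as in Balaji et al. (2019). The appendix uses the stack encoding of Siegelmann and Sontag (1995); see also Koiran et al. (1994). The idea of a fixed system whose only input is its length is taken from Gottesman and Irani (2009). The new element is the construction in Section 4.

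## 2. STATEMENT OF THE MODEL

We use the following notation.

- $L$ is the length of the demand cycle.
- $\xi_t$ is the demand in period $t$. Demands are independent, bounded, nonnegative integers, and their distributions have period $L$.
- $d_t$ is the largest possible value of $\xi_t$, and $d=\max_t d_t$.
- $K,h,p>0$ are the setup cost, unit holding cost and unit backlog cost.
- $\alpha\in(0,1]$ is the discount factor, with $\alpha<1$ if the horizon is infinite.

In each period the integer stock $x$ is raised to an integer $y\ge x$, and then demand occurs. The value functions satisfy

$$
\begin{aligned}
V_t(x)&=\min_{y\ge x}\big[K\mathbf 1\{y>x\}+g_t(y)\big],\\
g_t(y)&=E\big[h(y-\xi_t)^++p(\xi_t-y)^++\alpha V_{t+1}(y-\xi_t)\big].
\end{aligned}\tag{2.1}
$$

The terminal value is zero if the horizon is finite. This is the cyclic model of Sethi and Cheng (1997, Section 7) with discrete demand, state-independent costs and no unit purchase cost. They charge the surplus cost one period later, which only rescales $h$ and $p$.

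Our instances satisfy

$$
\Pr(\xi_t=d_t)\ge\tfrac12\ \text{ for all }t,\qquad
\Pr(\xi_t\ge1)=1\ \text{ for some }t,\qquad
p\ge 2K+6hLd^2. \tag{2.2}
$$

The *shortage-free* model is the variant with $x\ge0$ and the service constraint $y\ge d_t$. We call a decision *excluded* if its cost in (2.1) exceeds the minimum by at least $h/2$.

An MDP will have states $i=0,\dots,n-1$ and actions $j=0,\dots,m-1$, where $m=nA$ and $n,A\ge2$. Action $j$ belongs to state $\rho(j)=\lfloor j/A\rfloor$. Actions may be repeated to give every state the same number.

Action $j$ has cost $r_j$, normalized so that $|r_j|\le1$, and transition vector $P_j=(P_{ji})_i$. With discount factor $\beta\in(0,1)$, the optimal values are the unique solution of

$$
Q(j)=r_j+\beta P_jW,\qquad W(i)=\min_{\rho(j)=i}Q(j). \tag{2.3}
$$

Data are rational in all statements about computation. The *span* of a vector is its largest entry minus its smallest.

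## 3. DYNAMIC PROGRAMMING OVER ONE CYCLE

We first identify the reorder points.

**Lemma 3.1.** *Assume (2.2).*

(i) *$V_t(x)\le K+V_t(x')$ whenever $x\le x'$.*

(ii) *If $x\ge d_t$, every positive order is excluded. If $x<d_t$, every $y<d_t$ is excluded.*

(iii) *No optimal order raises the stock above $d_t+K/h$.*

**Proof.** For (i), order from $x$ up to the level that is optimal for $x'$. By (i), for $y>x\ge d_t$,

$$g_t(y)\ge g_t(x)+h(y-x)-\alpha K.$$

This proves (iii) and the first part of (ii).

Now let $x\le x'\le d$. Starting from $x'$, order only what is needed to keep the stock at least as high as under an optimal policy started from $x$. This adds no setup or backlog cost. It adds holding cost only while some of the initial stock remains, which is for at most $Ld$ periods. Hence $V_{t+1}(x')\le V_{t+1}(x)+hLd^2$. For $y<d_t$, it follows that

$$g_t(y)-g_t(d_t)\ge p/2-hd-hLd^2\ge K+h. \qquad\square$$

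Thus $s_t=d_t$, and for $x\ge0$ the model has the same solution as the shortage-free model. The first paragraph of the proof applies to any shortage-free model, without (2.2).

Consider one cycle $t=0,\dots,L-1$. Call $t$ *active* if $d_t>0$. Suppose that only the last active period $t^*$ has random demand, and write that demand as $d_{t^*}-\Delta$. Put

$$
D_t=\sum_{t'<t}d_{t'},\quad D=D_L,\quad
H_t=h\sum_{t'<t}\alpha^{t'},\quad K_t=\alpha^tK,\quad
\bar\alpha=\alpha^L,\quad \mu=H_L-H_{t^*}. \tag{3.1}
$$

Let $V$ and $V^+$ be the value functions at the start of this cycle and the next.

**Lemma 3.2.** *There is a constant $\kappa_0$, independent of $V^+$ and of the law of $\Delta$, such that*

$$
V(Y)=H_LY-\kappa_0+E\big[\mu\Delta+\bar\alpha V^+(Y-D+\Delta)\big],\qquad Y\ge D. \tag{3.2}
$$

*For an active period $t$ and $D_t\le Y<D_{t+1}$,*

$$
V(Y)=K_t+\min_{Z\ge D_{t+1}}\big[V(Z)-H_t(Z-Y)\big]. \tag{3.3}
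$$

*The level $Z-D_t$ is an optimal order-up-to level in period $t$ exactly when $Z$ attains this minimum. It is excluded if $Z$ misses the minimum by at least $h/2$.*

**Proof.** If $Y\ge D$, Lemma 3.1 shows that no order is placed during the cycle. Adding up the holding costs gives (3.2).

If $Y\ge D_t$, no order is placed before period $t$, and the earlier periods cost $H_tY-c_t$ for a constant $c_t$. If the initial stock is $Z\ge D_{t+1}$, no order is placed in period $t$ either, so

$$V(Z)=H_tZ-c_t+\alpha^tg_t(Z-D_t). \tag{3.4}$$

If $D_t\le Y<D_{t+1}$, an order is required in period $t$, and

$$V(Y)=H_tY-c_t+\alpha^t\Big[K+\min_{y\ge d_t}g_t(y)\Big].$$

Comparing these two formulas proves the remaining assertions. □

In particular, $V$ is affine with slope $H_t\ge0$ on each *piece* $[D_t,D_{t+1})$.

## 4. A UNIVERSAL CALENDAR

We group the active periods into blocks. Each block has several relatively small demands followed by a large one. In normal operation one order is placed per block, and its position within the block records a state of the MDP. In the last block, the order quantity selects an action.

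Occasionally the final demand of the cycle is low. The leftover stock then lasts for many blocks of the next cycle and can run out at a different position. This carries out a transition. Smaller reductions of the final demand leave the state unchanged, and their probabilities are used to set the costs exactly.

### 4.1. The Construction

Let $B=Cm$, where $C$ is a sufficiently large absolute constant divisible by 4. All constants in $O(\cdot)$ are absolute and independent of $C$. Set

$$
u=B^{10},\qquad J=B^{18},\qquad K=B^{19},\qquad R=B^{24},\qquad h=\frac1{2R},
$$

$$
\bar\theta=B^{-4},\qquad \delta=B^{-21},\qquad b=\frac{u}{4m},\qquad a_j=(3m+j)b\quad(0\le j<m).
$$

The $a_j$ are increasing integers in $[3u/4,u)$. We use two versions of the calendar.

- The *persistent* calendar has $\omega=1/2$ and $\varphi(j)=\rho(j)$.
- The *resetting* calendar has $\omega=n$ and $\varphi(j)=0$.

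Let $M=m^2n+1$. Each $k\in\{1,\dots,M-1\}$ has a unique representation $k=1+m(nj+i)+j'$, with actions $j,j'$ and a state $i$. Put $f_k=i$ if $j'=j$, and $f_k=\varphi(j')$ otherwise. Put $f_M=0$. Define

$$
X_k=2AJ+(k-1)u-f_k\quad(1\le k\le M),\qquad
\Delta_{ji}=2AJ+m(nj+i)u.
$$

Then $X_1=2AJ$ and, for $k$ as above,

$$j'u+\Delta_{ji}=X_k+f_k. \tag{4.1}$$

Put $D=X_{M+1}=X_M+R$ and $\tau=X_M-X_1+\omega+u$. The table specifies each active period $t$ by its *level* $D_t$ and its *time* $ht$. It also assigns a *target* $Z_t$ to each active period outside the last block.

| Block | Index | Level $D_t$ | Time $ht$ | Target $Z_t$ |
|---|---|---|---|---|
| $0$ | $l=2j$, $0\le j<m$ | $ju$ | $(2l+1)/(4A)$ | $X_1+\varphi(j)$ |
| $0$ | $l=2j+1$, $0\le j<m$ | $ju+a_j$ | $(2l+1)/(4A)$ | $X_1+\varphi(j)$ |
| $1\le k<M$ | $0\le i<n$ | $X_k+i$ | $X_{k+1}-X_1+\omega+i$ | $X_{k+1}+i$ |
| $M$ | $0\le i<n$ | $X_M+i$ | $\tau+(ui-i^2/2)/R$ | |

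The cycle length is given by

$$hL=\tau+(2-\bar\theta)J/u .$$

All these times are integer multiples of $h$. Levels and times both increase with the block and, within a block, with the index. For an active period, $d_t$ is the distance to the next level, or to $D$ for the last one. All other periods have zero demand. We write $[i]$ for the period of index $i$ in block $M$.

The only random demand is $R-n+1-\Delta$, in period $[n-1]$. Given a stochastic $m\times n$ matrix $P$ and a vector $\theta\in[0,2\bar\theta]^m$, let

$$
\Pr(\Delta=a_j)=\theta_j,\qquad \Pr(\Delta=\Delta_{ji})=\delta P_{ji}, \tag{4.2}
$$

and let $\Delta=0$ otherwise. Then $\Pr(\Delta\ne0)\le B^{-3}$, and the random demand is always positive. Taking $p=2K+6hLd^2$ gives (2.2). The integers $L$, $d$, $K/h$ and $p/h$ are bounded by a polynomial in $m$.

The following bounds are immediate from the definitions. We have $M\le B^3$, $hL\le B^{13}$ and $X_M+n\le B^{19}$. Consecutive blocks are at least $u-2n$ apart in time, and $|X_{k+1}-X_k-u|<n$ for $1\le k<M$. Each block lasts less than $n$ units of time, and block $M$ lasts at most $nu/R$.

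Throughout, we assume $1-\bar\alpha\le B^{-40}$. Then $\bar\alpha h(t'-t)\le H_{t'}-H_t\le h(t'-t)$ for $t\le t'\le L$, and

$$
|H_t-ht|\le B^{-27},\qquad |K_t-K|\le B^{-21},\qquad
1.9B^8\le H_L-H_{[i]}\le2B^8. \tag{4.3}
$$

### 4.2. The Optimal Orders

Let $q(Z)=\frac12(Z-X_1+\omega)^2$. Below, "const" denotes a quantity that does not depend on the running index or level.

**Lemma 4.1.** *Let $V$ be the value function at the start of a complete cycle. In every active period $t$ of blocks $0,\dots,M-1$, all levels $Z\ne Z_t$ in (3.3) are excluded. In block $M$, all levels outside $[D,D+Bu]$ are excluded. Moreover, for each $1\le k\le M$,*

$$V(X_k+i)=\mathrm{const}+q(X_k+i)+O(B^{-2}),\qquad 0\le i<n. \tag{4.4}$$

*If $0\le x<mu$ and $x$ lies in the piece of index $l$ in block 0, then*

$$V(x)=\mathrm{const}-Jl+O(B^{12}). \tag{4.5}$$

**Proof.** Fix an active period $t$ in block $k$. By (3.3), we must minimize $F_t(Z)=V(Z)-H_tZ$ over $Z\ge D_{t+1}$.

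*Step 1: three kinds of levels are excluded.*

(a) *Levels that are too high.* Suppose $k<M$ and $Z\ge X_{k+2}$. Let $t'$ be the first period of block $k+1$. Applying (3.3) at $t'$ gives

$$F_t(Z)-F_t(X_{k+1})\ge(H_{t'}-H_t)(Z-X_{k+1})-K\ge u^2/2-K\ge1.$$

If $k=M$ and $Z>D+Bu$, then (3.2), Lemma 3.1(i) and (4.3) give

$$F_t(Z)-F_t(D)\ge(H_L-H_t)(Z-D)-K\ge0.9K.$$

(b) *Levels inside a piece.* If $D_{t'}<Z<D_{t'+1}$ with $t'>t$, then

$$F_t(Z)-F_t(D_{t'})\ge H_{t'}-H_t\ge h/2.$$

(c) *Levels in the same block.* Let $Z=D_{t'}$, where $t'>t$ is in block $k$, and let $Z'$ be optimal at $t'$. Then

$$F_t(Z)-F_t(Z')=K_{t'}-(H_{t'}-H_t)(Z'-Z).$$

If $k<M$, parts (a) and (b) give $Z'<X_{k+1}+n$. The subtracted term is then at most $n(2AJ+n)\le K/2$. If $k=M$, it is at most $(nu/R)(2R)\le K/2$. In both cases $Z$ is excluded.

The remaining candidates are the $n$ levels of block $k+1$ if $k<M$, and the levels in $[D,D+Bu]$ if $k=M$.

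*Step 2: the last block.* By Step 1,

$$V(X_M+i)=K_{[i]}+\min_{0\le z\le Bu}\big[V(D+z)-H_{[i]}(R+z-i)\big].$$

Uniformly in this range of $z$,

$$H_{[i]}(R+z-i)=\tau(R+z)-\tau i+ui-i^2/2+O(B^{-2}).$$

Therefore $V(X_M+i)=\mathrm{const}+(\tau-u)i+i^2/2+O(B^{-2})$. Since $\tau-u=X_M-X_1+\omega$, this is (4.4) for $k=M$.

*Step 3: backward induction.* Suppose (4.4) holds for block $k+1$. On the levels of that block,

$$F_t(Z)=\mathrm{const}+\tfrac12(Z-X_1+\omega-ht)^2+O(B^{-2}).$$

If $k\ge1$, the quadratic term vanishes at $Z_t$ and is at least $1/2$ at the other levels.

If $k=0$, let $t$ have index $2j$ or $2j+1$. In the persistent calendar, $|ht-\omega-\rho(j)|\le\frac12-\frac1{4A}$. In the resetting calendar, $ht-\omega<0$. In both cases the quadratic term is smallest at $Z_t$, by a margin of at least $1/(4A)\ge1/B$. Thus every $Z\ne Z_t$ is excluded.

For $k\ge1$, put $g=X_{k+1}-X_k$. By (3.3) and (4.3),

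$$V(D_t)=K+V(Z_t)-(ht)g+O(B^{-17}).$$

Also $q(Z_t)-(ht)g=q(D_t)-g^2/2$. So (4.4) passes from block $k+1$ to block $k$ with an added error of $O(B^{-17})$. As $M\le B^3$, the total error stays $O(B^{-2})$.

Finally, in block 0 we have $V(x)=K_t+V(Z_t)-H_t(Z_t-x)$. Here $V(Z_t)=\mathrm{const}+O(n^2)$ and $(ht)X_1=Jl+J/2$. The remaining terms vary by $O(nmu)$ for $x<mu$. This proves (4.5). □

**Lemma 4.2.** *Consider a period of block $M$. If $V^+=0$, the only optimal level is $Z=D$. If $V^+$ is the value function at the start of another complete cycle, every level other than $D+ju$, $0\le j<m$, is excluded.*

**Proof.** By Lemma 4.1 and (3.2), we must minimize

$$\lambda z+\bar\alpha EV^+(z+\Delta)$$

over $z=Z-D\ge0$, where $\lambda\ge1.9B^8$. The first assertion follows.

For the second, write $z=ju+r$ with $j=\min(m-1,\lfloor z/u\rfloor)$, and suppose $r\ge1$. We compare $z$ with $ju$. The linear term increases by $\lambda r$. For each outcome of $\Delta$, the value of $V^+$ decreases by at most $K$, and it does not decrease if both arguments lie in the same piece. There are four cases.

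1. Suppose $r<b$. The levels of block 0 and the numbers $a_{j'}$ are multiples of $b$. So the piece does not change when $\Delta$ is $0$ or some $a_{j'}$. The net increase is at least $\lambda-m\delta K$.
2. Suppose $b\le r<a_j$. The piece does not change when $\Delta=0$. The net increase is at least $\lambda b-B^{-3}K\ge B^{17}-B^{16}$.
3. Suppose $r\ge a_j$ and $z<X_1$. Then $V^+(z)\ge V^+(ju+a_j)=V^+(ju)-J+O(B^{12})$ by (4.5). Since $\lambda r\ge1.4J$, the net increase is at least $0.4J-O(B^{16})$.
4. Suppose $z\ge X_1$. Then $r\ge J$, and the net increase is at least $\lambda J-K$.

Each of these bounds exceeds 1. □

We now subtract a fixed profile from the value function. Define

$$\zeta(0)=0,\qquad \zeta(j+1)-\zeta(j)=\tfrac u2\big(H_{[\rho(j)]}+H_{[\rho(j+1)]}\big).$$

Define $w(i)$ and $\gamma(i,j)$ by

$$K_{[i]}-H_{[i]}(R+ju-i)+\zeta(j)=w(i)+\gamma(i,j),\qquad \min_j\gamma(i,j)=0.$$

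As a function of $j$, the left side decreases until the first action of state $i$, is constant over the actions of state $i$, and then increases. Its nonzero increments have absolute value between $u^2/(4R)$ and $nu^2/R$. Hence

$$
\gamma(i,j)=0\ \text{ if }\rho(j)=i,\qquad
B^{-5}\le\gamma(i,j)\le B^{-2}\ \text{ otherwise}. \tag{4.6}
$$

The *residuals* of a function $V$ are

$$v(i)=V(X_M+i)-w(i),\qquad e(j)=V(D+ju)-\zeta(j).$$

In either case of Lemma 4.2, equation (3.3) becomes

$$v(i)=\min_{0\le j<m}\,[\gamma(i,j)+e(j)]. \tag{4.7}$$

The optimal order-up-to levels in period $[i]$ are the numbers $R-i+ju$ for which $j$ attains this minimum. When $V^+=0$, the residual is

$$v^0(i)=\mathrm{const}+\gamma(i,0). \tag{4.8}$$

### 4.3. The Choice of the Demand Distribution

Call a function $U$ *routed* if

$$U(Y)=K_t+U(Z_t)-H_t(Z_t-Y),\qquad D_t\le Y<D_{t+1},$$

for every active period $t$ outside block $M$. The value functions of Lemma 4.1 are routed. The next result turns the preceding estimates into an exact identity.

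**Proposition 4.1.** *There is a number $\kappa$, depending only on the calendar and $\alpha$, with the following property. For every stochastic matrix $P$ and every $c\in[-1,1]^m$, one can choose $\theta\in[0,2\bar\theta]^m$ so that*

$$
e(j)=\kappa+c_j+\bar\alpha\big[(1-\delta)v^+(\varphi(j))+\delta P_jv^+\big] \tag{4.9}
$$

*whenever $V^+$ is routed with residual $v^+$, and $V$ is given on $Y\ge D$ by (3.2). The vector $\theta$ solves an explicit $m\times m$ linear system.*

**Proof.** Starting from $0\le Y<X_M+n$ and following the targets leads to a level $X_M+\iota(Y)$. Therefore every routed function satisfies

$$V^+(Y)=\bar V(Y)+v^+(\iota(Y)),$$

where $\bar V$ is the routed function with residual zero. It is an explicit sum along the route and depends only on the calendar and $\alpha$.

By (4.6) and (4.8), $\bar V$ differs from the one-cycle value function by a constant plus $O(B^{-2})$. So $\bar V$ satisfies (4.4) and (4.5). A route contains at most $M$ orders, of total size at most $B^{19}$, and $H_t\le B^{13}$. Hence $\bar V$ varies by $O(B^{32})$ on its domain.

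By (4.1), $\iota(ju+\Delta)=i$ when $\Delta=\Delta_{ji}$. For every outcome not of this form, $\iota(ju+\Delta)=\varphi(j)$. Substituting in (3.2) gives

$$e(j)=G_j(\theta)+\bar\alpha\big[(1-\delta)v^+(\varphi(j))+\delta P_jv^+\big],$$

where

$$G_j(\theta)=H_L(D+ju)-\kappa_0-\zeta(j)+E\big[\mu\Delta+\bar\alpha\bar V(ju+\Delta)\big].$$

It remains to solve $G_j(\theta)=\kappa+c_j$ for all $j$.

The map $G$ is affine. Write $G(\theta)=G(0)+JT\theta$. The point $ju+a_{j'}$ lies in the piece of index $2j+\mathbf 1\{j'\ge j\}$, so (4.5) gives

$$
T_{jj'}=\frac{\mu a_{j'}+\bar\alpha[\bar V(ju+a_{j'})-\bar V(ju)]}{J}
=\nu_{j'}-\mathbf 1\{j'\ge j\}+O(B^{-6}).
$$

Here $\nu_{j'}=\mu a_{j'}/J$ lies in $[1.4,2]$ by (4.3).

Let $T^0$ be this matrix without the error term. The system $T^0x=y$ is equivalent to

$$
x_j=y_{j+1}-y_j\quad(j<m-1),\qquad
(\nu_{m-1}-1)x_{m-1}=y_{m-1}-\sum_{j<m-1}\nu_jx_j.
$$

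Thus $\|(T^0)^{-1}\|_\infty=O(B)$. Since $\|T-T^0\|_\infty=O(B^{-5})$, the matrix $T$ is invertible and $\|T^{-1}\|_\infty=O(B)$.

The outcomes $\Delta_{ji}$ have total probability $m\delta$, so they change each $G_j$ by $O(m\delta B^{32})=O(B^{12})$. Also,

$$H_Lju-\zeta(j)=(2-\bar\theta)Jj+O(1),\qquad
\bar\alpha\bar V(ju)=\mathrm{const}-2Jj+O(B^{12}).$$

It follows that $G_j(0)=\mathrm{const}-\bar\theta Jj+O(B^{12})$, with a constant independent of $P$.

The $j$th row sum of $T^0$ is $\mathrm{const}+j$. The term $-\bar\theta Jj$ therefore cancels at $\theta=\bar\theta\mathbf 1$. Let $\kappa$ be the value of $G_0(\bar\theta\mathbf 1)$ computed with $\delta$ replaced by zero. Then $G_j(\bar\theta\mathbf 1)=\kappa+O(B^{12})$ for every $j$. The solution

$$\theta=\bar\theta\mathbf 1+J^{-1}T^{-1}\big(\kappa\mathbf 1+c-G(\bar\theta\mathbf 1)\big)$$

is within $O(B^{-5})$ of $\bar\theta\mathbf 1$ in each coordinate. As $\bar\theta=B^{-4}$, it lies in $[0,2\bar\theta]^m$. □

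## 5. THE INFINITE HORIZON PROBLEM

We can now prove the main result.

**Theorem 5.1 (Universality).** *Fix $n,A\ge2$, and take the persistent calendar with its constant costs $K,h,p$. For every discounted MDP with $n$ states and $A$ actions per state, there are a discount factor $\alpha<1$ and a distribution for the one random demand with the following property.*

*In the infinite horizon inventory problem, the reorder points are $s_t=d_t$, and the optimal order-up-to levels in period $[i]$ are exactly*

$$\{R-i+ju:\ j\text{ is an optimal action in state }i\}.$$

*The numbers $L$, $d$, $K/h$ and $p/h$ are polynomial in $nA$. The discount factor and the distribution are computable from the MDP in strongly polynomial time.*

**Proof.** Put

$$
\alpha=1-\frac{(1-\beta)B^{-40}}{L},\qquad
\chi=1-\bar\alpha(1-\delta),\qquad
\beta'=\frac{\bar\alpha\delta}{\chi}.
$$

Then $1-\bar\alpha\le(1-\beta)B^{-40}$ and $\chi\ge\delta$. So $1-\beta'=(1-\bar\alpha)/\chi\le1-\beta$.

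Let $P'_j$ follow $P_j$ with probability $\beta/\beta'$ and move to state 0 otherwise. Apply Proposition 4.1 to $P'$ and $c=\varepsilon r$, where

$$\varepsilon=(1-\alpha)(1-\beta)\delta h/32.$$

For the infinite horizon, $V^+=V$. The residuals therefore solve (4.7) and (4.9) with $v^+=v$. This system is a contraction in $v$ with modulus $\bar\alpha$, so it has only one solution. We exhibit that solution.

Take $W$ and $Q$ from (2.3), and set $v=\varepsilon W/\chi+k_0$ for a scalar $k_0$. The right side of (4.9) equals

$$
v(\rho(j))+\varepsilon[Q(j)-W(\rho(j))]+\kappa+\varepsilon(\beta'-\beta)W(0)-(1-\bar\alpha)k_0 .
$$

Choose $k_0$ so that the last three terms cancel. Then

$$e(j)=v(\rho(j))+\varepsilon\,[Q(j)-W(\rho(j))]. \tag{5.1}$$

Since $|W|,|Q|\le1/(1-\beta)$,

$$\operatorname{span}(e)\le\frac{4\varepsilon}{\delta(1-\beta)}=\frac{(1-\alpha)h}{8}. \tag{5.2}$$

By (4.6) and (5.2), an action with $\rho(j)\ne i$ misses the minimum in (4.7) by more than $h/2$. By (5.1), the minimum over the actions of state $i$ is $v(i)$, and it is attained exactly when $Q(j)=W(i)$. Thus $(v,e)$ is the solution, and the optimal levels are as stated.

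The construction uses polynomially many arithmetic operations and one linear system. Its coefficients have polynomial bit length, because the exponents of $\alpha$ are at most $L$. □

Define the *size* of a shortage-free cyclic model as $\Sigma=L+d+K/h$. Call an algorithm for such models strongly polynomial if it uses a number of arithmetic operations polynomial in $\Sigma$, on numbers of bit length polynomial in $\Sigma$ and the input length.

**Corollary 5.1.** *Consider discounted shortage-free cyclic models with constant costs, with $\Sigma$ counted in unary and the discount factor part of the input.*

(i) *Optimal (s, S) policies can be computed in strongly polynomial time if and only if optimal policies of all discounted MDPs can.*

(ii) *They cannot be computed in NC (polylogarithmic time on polynomially many processors) unless P = NC.*

*Both statements remain true if only one period per cycle has random demand.*

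**Proof.** By Lemma 3.1(iii), it suffices to consider stock levels up to $d+K/h$. The inventory model is thus an MDP of size polynomial in $\Sigma$. Theorem 5.1 gives the converse reduction, which proves (i).

The reduction uses only arithmetic, iterated sums and products, and linear algebra, so it lies in NC (Csanky 1976). So does the evaluation of an MDP policy. Computing the optimal discounted cost of an MDP is P-hard (Papadimitriou and Tsitsiklis 1987), and (ii) follows. □

The embedding also preserves Howard's policy iteration, which evaluates the current policy and then selects a minimizing decision in every state.

For a stationary policy $\sigma$ of the MDP, define its *coded policy* as follows. It has $s_t=d_t$. It has $S_t=Z_t-D_t$ in the active periods outside block $M$, and $S_{[i]}=R-i+\sigma(i)u$. We apply policy iteration to the shortage-free model with states $(t,x)$, where $0\le t<L$ and $0\le x\le d+K/h$.

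**Theorem 5.2.** *In the model of Theorem 5.1, let $\sigma_0,\sigma_1,\dots$ be a run of policy iteration for the MDP. Then the corresponding coded (s, S) policies form a run of policy iteration for the inventory model. If the first run meets no ties, neither does the second.*

**Proof.** Call a decision *coded* if some coded policy uses it. Lemmas 3.1, 4.1 and 4.2 and the proof of Theorem 5.1 show that every other decision is excluded.

By (3.4) and (5.2), a coded decision misses the minimum in (2.1) by at most $(1-\alpha)h/4$. Summing these discounted losses shows that the cost $V_t^\sigma$ of a coded policy satisfies

$$0\le V_t^\sigma(x)-V_t(x)\le h/4.$$

In the improvement step, a decision that is not coded has value at least $V_t(x)+h/2$. The current decision has value $V_t^\sigma(x)$, which is smaller. So only coded decisions can be selected.

The calculation in Lemma 3.2 also applies to a coded policy, with each minimum replaced by the prescribed decision. Hence $V^\sigma$ is routed and satisfies (3.2) and (3.4). Its residuals satisfy (4.9) with $v^+=v$, together with $v(i)=e(\sigma(i))$.

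This system again has a unique solution. As in Theorem 5.1, that solution satisfies (5.1), with $W$ and $Q$ replaced by the values $W^\sigma$ and $Q^\sigma=r+\beta PW^\sigma$ of the policy $\sigma$. By (3.4), the improvement step in period $[i]$ therefore minimizes $Q^\sigma(j)$ over the actions of state $i$. This is the improvement step of the MDP. □

Hollanders et al. (2012) construct discounted MDPs with $n$ states and polynomially many actions on which policy iteration takes $2^{\Omega(n)}$ steps. Their discount factors depend on $n$. Applying Theorem 5.2 to these examples gives the following result.

**Corollary 5.2.** *There are a constant $c>0$ and discounted shortage-free cyclic models of arbitrarily large size $\Sigma$, with constant costs and one random period per cycle, in which policy iteration has a run through at least $2^{\Sigma^c}$ distinct (s, S) policies.*

**Remark 5.1.** The discount factor must approach one in Corollary 5.2. For a fixed discount factor, the bound of Ye (2011) is polynomial in $\Sigma$.

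## 6. THE FINITE HORIZON PROBLEM

For finite horizons we can embed more than an MDP. Consider any recursion

$$z_i^k=\min_{\rho(j)=i}\ell_j(z^{k-1}),\qquad k=1,2,\dots, \tag{6.1}$$

with a rational initial vector $z^0$ and rational affine functions $\ell_j$. Their coefficients may have either sign. Value iteration for an MDP is a special case. It is convenient to number the coordinates $i=3,\dots,n-1$.

**Theorem 6.1.** *Take the resetting calendar and $\alpha=1$. For every recursion (6.1), one can compute in polynomial time a distribution for the one random demand with the following property. If $k\ge1$ complete cycles remain after the current cycle, the optimal order-up-to levels in period $[i]$, $i\ge3$, are exactly the numbers $R-i+ju$ for which $j$ attains the minimum in (6.1).*

**Proof.** Add a coordinate $z_2\equiv1$, and use it to make every $\ell_j$ linear in $z=(z_2,\dots,z_{n-1})$. Give the actions of state 2 the function $\ell_j(z)=z_2$. Give the actions of states 0 and 1 the function $\ell_j=0$.

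Let $v^k,e^k$ be the residuals when $k$ cycles follow the current one. By (4.8), $v^0$ is known up to a constant, whatever the law of $\Delta$. Also $v^0(1)>v^0(0)$ by (4.6). We can therefore choose a rational vector $y$ so that the linear map

$$\Psi v=\big(v(i)-v(0)\big)_{i\ge2}+\big(v(1)-v(0)\big)y$$

satisfies $\Psi v^0=z^0$.

The map $\Psi$ vanishes on constant vectors. Hence, for a small rational $\varepsilon>0$, the formula

$$P_jv=\frac1n\sum_iv(i)+\varepsilon\,\ell_j(\Psi v)$$

defines a stochastic matrix. Apply Proposition 4.1 to this matrix and $c=0$. Since $\varphi\equiv0$,

$$e^k(j)=\mathrm{const}+\delta P_jv^{k-1}=\mathrm{const}+\delta\varepsilon\,\ell_j(\Psi v^{k-1}).$$

Equations (4.6) and (4.7) give $\operatorname{span}(v^{k-1})\le B^{-2}$. So $\operatorname{span}(e^k)\le\delta B^{-2}<B^{-5}$, and only actions of state $i$ can attain the minimum in (4.7). Thus

$$v^k(i)=\mathrm{const}+\delta\varepsilon\min_{\rho(j)=i}\ell_j(\Psi v^{k-1}).$$

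In particular, $v^k(0)$ and $v^k(1)$ both equal the constant. By induction, $\Psi v^k=(\delta\varepsilon)^kz^k$. The minimizers in (4.7) are therefore those in (6.1). □

The next theorem is proved in the appendix.

**Theorem 6.2.** *There are one fixed undiscounted cyclic inventory model, with constant $K,h,p$, bounded integer demands and one random period per cycle, and one integer $S^*$, for which the following problem is EXPTIME-complete.*

*Given a horizon $N$ in binary, decide whether it is optimal to order $S^*$ units in the first period, starting from zero stock.*

By the time hierarchy theorem, no algorithm answers this question in time polynomial in $\log N$.

## 7. A MODEL WITH TWO CANDIDATE DISTRIBUTIONS

Suppose that shortages are forbidden and that the random demand has two candidate distributions with the same largest value. Each time the random period occurs, an adversary selects one of them after seeing the stock level. The expectation in (2.1) is then replaced by the larger of two expectations.

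This is a robust dynamic program in the sense of Iyengar (2005). See Klabjan et al. (2013) for (s, S) policies in robust lot sizing.

We compare it with the following discounted game. In state $i$, the minimizer selects an action $j$ with $\rho(j)=i$. The maximizer then selects $o\in\{1,2\}$. The values satisfy

$$Q(j)=\max_{o=1,2}\big[r_j^o+\beta P_j^oW\big],\qquad W(i)=\min_{\rho(j)=i}Q(j), \tag{7.1}$$

where $|r_j^o|\le1$. This form includes all turn-based discounted stochastic games with at most two choices in each state of the maximizer. Simple stochastic games and mean payoff games reduce to such games in polynomial time (Condon 1992, Zwick and Paterson 1996).

**Theorem 7.1.** *For every game (7.1), one can compute in strongly polynomial time a discount factor and two demand distributions for the persistent calendar with the following property. The shortage-free minimax problem has an optimal (s, S) policy, and its optimal levels in period $[i]$ are exactly the numbers $R-i+ju$ with $\rho(j)=i$ and $Q(j)=W(i)$.*

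**Proof.** Choose $\alpha$ and $\varepsilon$ as in Theorem 5.1, and construct one distribution from each pair $(P^o,r^o)$. The minimax value function is the increasing limit of the finite horizon values and satisfies the modified equation (2.1).

The first paragraph of the proof of Lemma 3.1 is unchanged. Hence $s_t=d_t$, and an (s, S) policy is optimal. Lemma 3.2 holds with a maximum over $o$ in (3.2).

In Lemmas 4.1 and 4.2, each comparison involving an expectation holds for both distributions, with the same pair of levels. It therefore holds for the maximum. So $V$ is routed and (4.7) remains valid.

The number $\kappa$ in Proposition 4.1 is the same for both distributions. Thus

$$
e(j)=\kappa+\bar\alpha(1-\delta)v(\rho(j))+\max_o\big[\varepsilon r_j^o+\bar\alpha\delta\,(P^o)'_jv\big].
$$

Together with (4.7), this is again a contraction. The substitution $v=\varepsilon W/\chi+k_0$ gives (5.1) and (5.2), now with $Q$ and $W$ from (7.1). The conclusion follows as in Theorem 5.1. □

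## 8. CONCLUDING REMARKS

The theorem of Sethi and Cheng fixes the form of the optimal decision within each demand state. We have shown that the dependence between the decisions of different states can be that of an arbitrary dynamic program. Constant costs, a seasonal pattern and one uncertain demand per cycle are enough. Up to polynomial factors, an exact method for such models that allows discount factors near one is a method for all discounted MDPs.

The construction uses long cycles, nearly tied decisions, and a rare drop in demand whose leftover stock replaces many later orders. Two questions remain. One is how short the universal cycle can be made. The other is whether universality persists when all demand distributions are regular, for example log-concave.

## APPENDIX

### Proof of Theorem 6.2

For a fixed model satisfying (2.2), backward induction uses a bounded set of stock levels, $N$ stages, and numbers with $O(N)$ bits. The problem is therefore in EXPTIME. We prove hardness in three steps.

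*Step 1: a machine without input.* Identify binary words with positive integers $w$ by prefixing a 1. By padding, there is an EXPTIME-complete set $\mathcal L$ whose membership problem is decidable in $O(w)$ steps. Since a tape can be replaced by two stacks, we may use a machine with finitely many binary stacks.

Build a machine that runs through stages $w=1,2,\dots$, keeping $w$ in both binary and unary. In stage $w$ it decides whether $w\in\mathcal L$, erases its work, and increments its counters. At the same time, it moves the unary counter between two stacks at a fixed pace. For a large enough integer $c_0$, this makes stage $w$ last exactly $c_0w$ steps.

The answer is kept in the finite control. Thus, after $k(w)=c_0w(w+1)/2$ steps, the control state is accepting exactly when $w\in\mathcal L$.

*Step 2: a recursion of the form (6.1).* Encode a configuration as a rational vector $x$. Its first coordinate is a nonzero integer naming the control state, and is positive exactly for accepting states. Each further coordinate encodes one stack $b_1b_2\cdots$ as $\sum_l(2b_l+1)4^{-l}$. This number is 0 for an empty stack. It lies in $[1/4,1/2]$ if the top symbol is 0, and in $[3/4,1]$ if it is 1.

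The control state and the top symbols determine one of finitely many disjoint compact boxes $I$. On the configurations in $I$, one step of the machine is a rational affine map $F^I$. For a sufficiently large integer $c_1$, the map

$$\Phi_l(x)=\max_I\big[F_l^I(x)-c_1\operatorname{dist}_1(x,I)\big]$$

agrees with $F^I$ on each box $I$. Here $\operatorname{dist}_1$ is distance in the $\ell_1$ norm.

Each $\Phi_l$ is built from rational affine functions by sums, rational multiples and maxima. Every such function is a difference $g-g'$, where $g$ and $g'$ are minima of finitely many rational affine functions. Indeed, such differences are closed under sums and multiples, and

$$\max(g-g',\,f-f')=(g+f)-\min(g'+f,\ f'+g).$$

Write $\Phi=g-g'$ coordinatewise. Starting from $(y,y')=(x^0,0)$, where $x^0$ is the initial configuration, iterate

$$(y,y')\ \longmapsto\ \big(g(y-y'),\,g'(y-y')\big).$$

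This is a recursion of the form (6.1), and after $k$ steps $y-y'$ is the configuration $x^k$.

Add a coordinate $i^*$ with update $\min\{0,\,-(y_1-y_1')\}$, and let $j^*$ denote its second action. Repeat actions as needed to equalize their numbers. Since $x_1^k\ne0$, action $j^*$ is a minimizer at step $k+1$ exactly when $x_1^k>0$.

*Step 3: the inventory model.* Apply Theorem 6.1 to this fixed recursion. Start the inventory problem in period $[i^*]$ with zero stock, and put $S^*=R-i^*+j^*u$. For the horizon

$$N=(L-[i^*])+(k(w)+1)L,$$

ordering $S^*$ units is optimal exactly when $w\in\mathcal L$. The binary representation of $N$ is computable from that of $w$ in polynomial time. □

## REFERENCES

Asadi, A., K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri, and C. Pagano. 2026. Strongly Polynomial Time Complexity of Policy Iteration for $L_\infty$ Robust MDPs. arXiv:2601.23229.

Balaji, N., S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. 2019. On the Complexity of Value Iteration. *Proc. ICALP*. arXiv:1807.04920.

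Chen, F. and J.-S. Song. 2001. Optimal Policies for Multiechelon Inventory Problems with Markov-Modulated Demand. *Opns. Res.* **49**, 226–234.

Condon, A. 1992. The Complexity of Stochastic Games. *Inform. and Comput.* **96**, 203–224.

Csanky, L. 1976. Fast Parallel Matrix Inversion Algorithms. *SIAM J. Comput.* **5**, 618–623.

Fearnley, J. 2010. Exponential Lower Bounds for Policy Iteration. *Proc. ICALP*.

Federgruen, A. and P. Zipkin. 1984. An Efficient Algorithm for Computing Optimal (s, S) Policies. *Opns. Res.* **32**, 1268–1285.

Gottesman, D. and S. Irani. 2009. The Quantum and Classical Complexity of Translationally Invariant Tiling and Hamiltonian Problems. *Proc. FOCS*.

Halman, N., D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi. 2009. A Fully Polynomial-Time Approximation Scheme for Single-Item Stochastic Inventory Control with Discrete Demand. *Math. Opns. Res.* **34**, 674–685.

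Hollanders, R., J.-C. Delvenne, and R. M. Jungers. 2012. The Complexity of Policy Iteration Is Exponential for Discounted Markov Decision Processes. *Proc. IEEE Conf. Decision and Control*.

Iyengar, G. N. 2005. Robust Dynamic Programming. *Math. Opns. Res.* **30**, 257–280.

Klabjan, D., D. Simchi-Levi, and M. Song. 2013. Robust Stochastic Lot-Sizing by Means of Histograms. *Prod. & Opns. Mgmt.* **22**, 691–710.

Koiran, P., M. Cosnard, and M. Garzon. 1994. Computability with Low-Dimensional Dynamical Systems. *Theoret. Comput. Sci.* **132**, 113–128.

Papadimitriou, C. H. and J. N. Tsitsiklis. 1987. The Complexity of Markov Decision Processes. *Math. Opns. Res.* **12**, 441–450.

Scarf, H. 1960. The Optimality of (S, s) Policies in the Dynamic Inventory Problem. In *Mathematical Methods in the Social Sciences*. Stanford University Press.

Schweitzer, P. J. 1971. Iterative Solution of the Functional Equations of Undiscounted Markov Renewal Programming. *J. Math. Anal. Appl.* **34**, 495–501.

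Sethi, S. P. and F. Cheng. 1997. Optimality of (s, S) Policies in Inventory Models with Markovian Demand. *Opns. Res.* **45**, 931–939.

Siegelmann, H. T. and E. D. Sontag. 1995. On the Computational Power of Neural Nets. *J. Comput. System Sci.* **50**, 132–150.

Song, J.-S. and P. Zipkin. 1993. Inventory Control in a Fluctuating Demand Environment. *Opns. Res.* **41**, 351–370.

Wagner, H. M. and T. M. Whitin. 1958. Dynamic Version of the Economic Lot Size Model. *Mgmt. Sci.* **5**, 89–96.

Ye, Y. 2011. The Simplex and Policy-Iteration Methods Are Strongly Polynomial for the Markov Decision Problem with a Fixed Discount Rate. *Math. Opns. Res.* **36**, 593–603.

Zheng, Y.-S. and A. Federgruen. 1991. Finding Optimal (s, S) Policies Is About as Simple as Evaluating a Single Policy. *Opns. Res.* **39**, 654–665.

Zipkin, P. 1989. Critical Number Policies for Inventory Models with Periodic Data. *Mgmt. Sci.* **35**, 71–80.

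Zwick, U. and M. Paterson. 1996. The Complexity of Mean Payoff Games on Graphs. *Theoret. Comput. Sci.* **158**, 343–359.
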